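\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\Kh}{\widehat{\mathsf{K}}}
\newcommand{\Know}{\mathsf{Know}}
\newcommand{\Prob}{\mathsf{Prob}}
\newcommand{\Count}{\mathsf{Count}}
\newcommand{\In}{\mathsf{In}}
\newcommand{\Shell}{\mathsf{Shell}}
\newcommand{\Conn}{\mathsf{Conn}}
\newcommand{\Bal}{\mathsf{Bal}}
\newcommand{\pos}{\mathsf{pos}}
\newcommand{\new}{\mathsf{new}}
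\newcommand{\Ch}{\mathrm{Ch}}

\title{Counting worlds in chromatic hypergraphs:\\
a complete logical method for wait-free computability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A logical obstruction is an epistemic formula that holds of a distributed
protocol and is incompatible with a task. We study which wait-free
impossibility results have such a proof. We use many-sorted epistemic logic on
finite chromatic hypergraphs, with a sort for each group of agents, fixed
points, and auxiliary atoms on worlds. The answer depends on how a group may
count the worlds it considers possible. If it can say ``at most one'', the
method is complete: for each finite input complex, a single formula is an
obstruction to every unsolvable task, for every number of immediate snapshot
rounds. We also determine the exact power of two other logics, on tasks with
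colorless outputs. If groups of at most $k$ agents can compare probabilities,
the method succeeds exactly when there is no rational chain map, subject to
positivity and support conditions, on the $k$-skeleton of the input complex.
This criterion is decidable in polynomial time, and $m$-set agreement is
refuted if and only if $k\ge m$. If groups cannot count, the method detects
only connected components.
\end{abstract}

\noindent\textbf{Keywords:} epistemic logic, hypergraphs, wait-free
computability, shellability, homology

\section{Introduction}

In a distributed task, each agent must choose an output using only what it has
learned during an execution. One therefore expects the impossibility of a task
to be explained by a lack of knowledge. Goubault, Ledent and
Rajsbaum~\cite{GLR} turned this expectation into a proof technique, the
\emph{logical method}: exhibit an epistemic formula, called an
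\emph{obstruction}, that separates the protocol from the task. They treated
consensus and approximate agreement, and left set agreement open. Later work
found unsolvable tasks on which the method fails~\cite{DGLLR,Hoshino}. The
topological method~\cite{HS,HKR}, by contrast, characterizes all wait-free
solvable tasks. Can an epistemic logic do the same? And which part of the
topology does a given logic see?

\subparagraph*{Paths and disks.}
Give two agents fixed inputs and let them run $r$ rounds of immediate snapshot.
The executions form a path with $3^r$ edges, whose vertices are the views of the
agents. An inner view lies on two edges. We can report this with three degrees
of precision. The agent considers both executions \emph{possible}; it considers
them \emph{equally likely}; it considers \emph{exactly two} executions possible.

With three agents, the executions form a triangulated disk. Take a double cover
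of this disk, branched at four inner vertices. Every agent, and every pair of
agents, assigns the same probabilities in the cover as in the disk. Yet the
cover has a handle. So probabilities cannot express that the boundary of the
disk is contractible, although, as we will see, they can express that it is a
boundary. Exact counting tells the two surfaces apart, since an agent at a
branch point considers twice as many worlds possible. This suggests that the
three reports correspond to connectivity, homology and homotopy. We prove
precise forms of this correspondence.

\subparagraph*{Why hypergraphs.}
Our starting point is the many-sorted logic of Goubault, Kniazev and
Ledent~\cite{GKL}, and we use three of its features. First, views and worlds
carry separate atoms. A decision is a property of a view, whereas the
orientation of an execution is a property of a world, which no agent need know.
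Second, agents can be dead, so that the boundary of the disk consists of worlds
that formulas can mention. Third, several hyperedges can have the same views, so
that rational probabilities are just multiplicities. We add one sort for each
group of agents, to speak of distributed knowledge.

\subparagraph*{Three logics.}
The logic $\Know$ has knowledge operators for all groups, and fixed points. The
logic $\Prob_k$ only has groups of at most $k$ agents, but lets them compare
probabilities. The logic $\Count$ extends $\Know$ with statements ``at most $m$
worlds are possible''. An obstruction may use auxiliary atoms, but it may not
mention decisions. It is \emph{uniform} if the same formula works for every
number of rounds. All models and tasks are finite.
\begin{itemize}
\item For $\Count$, the logical method is complete (Theorem~\ref{thm:count}).
For each input complex, one formula is a uniform obstruction to \emph{every}
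wait-free unsolvable task. It uses one auxiliary atom per agent, one fixed
point, and no threshold other than ``at most one''.
\item For $\Prob_k$, and tasks with colorless outputs, the method is exactly
rational homology (Theorem~\ref{thm:prob}). There is a uniform obstruction if
and only if a certain chain map on the $k$-skeleton of the input complex does
not exist. Thus groups of $k$ agents see cycles of dimension below $k$.
\item For $\Know$, and the same tasks, the method sees connected components and
nothing else (Theorem~\ref{thm:know}). Distributed knowledge does not help.
\end{itemize}
In the last two cases, when there is no uniform obstruction, there is no
obstruction at all once the number of rounds is large.

\subparagraph*{Related work.}
Distributed knowledge gives obstructions to set agreement for one-round
protocols~\cite{YN}. Hoshino~\cite{Hoshino} used simulations to show that this
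fails for multi-round protocols. Nishimura~\cite{Nishimura} treats multi-round
set agreement in the epistemic $\mu$-calculus, with a formula that mentions
decisions and a separate argument on paths in the protocol complex. A generic
obstruction that mentions decisions, and contains no modality, appears
in~\cite{DGLLR}. We know of no earlier completeness theorem for obstructions
that do not mention decisions, and of no earlier homological characterization of
the logical method. Graded and probabilistic modalities are
classical~\cite{Fine,FH}, and probabilistic epistemic reasoning was recently
applied to coordinated attack~\cite{KLR}.

Several of our tools have precedents. Shellability was used in distributed
computing by Herlihy and Rajsbaum~\cite{HRshell}, and
Lemma~\ref{lem:extension} is a version of the chromatic approximation arguments
of~\cite{HS,HKR}. That solvable tasks have chain maps is the theory of algebraic
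spans~\cite{HRspans}; see also~\cite{Havlicek}. Our converse, which turns chains
into multivalued maps, is in the spirit of the Dold--Thom theorem~\cite{DT}.
Proposition~\ref{prop:box} is an analogue of the link between linear programming
and fractional isomorphism in constraint satisfaction~\cite{BD}.

\subparagraph*{Plan of the paper.}
Section~\ref{sec:logic} defines the logics and their obstructions.
Section~\ref{sec:count} proves completeness for $\Count$, and
Section~\ref{sec:prob} treats $\Prob_k$ and $\Know$. Section~\ref{sec:links}
relates the results to positive obstructions, Sperner's lemma and contextuality.
Three auxiliary proofs are in the appendix.

\section{Many-sorted logics with counting}\label{sec:logic}

\subsection{Syntax}

Fix the set of agents $\cA=\{1,\dots,n\}$. There is a sort of world formulas
$\Phi$, and a sort of formulas $\varphi_G$ for each group $G\subseteq\cA$,
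including the empty group.

\begin{definition}
The logic $\Know$ is generated by
\begin{align*}
\Phi &::= \top\mid p_e\mid \xi\mid\neg\Phi\mid\Phi\land\Phi\mid
          \E_G\varphi_G\mid\mu \xi.\Phi,\\
\varphi_G &::= \top\mid p_a\mid\neg\varphi_G\mid\varphi_G\land\varphi_G\mid
          \Kh_G\Phi \qquad (a\in G),
\end{align*}
where $p_e$ is a world atom, $p_a$ is an atom of agent $a$, and the variable
$\xi$ occurs positively in $\mu\xi.\Phi$. The logic $\Count$ adds the group
formulas $\#_G\Phi\le m$, for $m\in\mathbb N$. For $k\ge1$, the logic $\Prob_k$
restricts $\Know$ to groups with $|G|\le k$, and adds the group formulas
$\sum_i z_i\,\#_G\Phi_i\ge0$, for integers $z_i$. Formulas under $\#_G$ have no
free variables.
\end{definition}

We write $\A_G=\neg\E_G\neg$ and $\K_G=\neg\Kh_G\neg$, and abbreviate $\{a\}$ to
$a$. With singleton groups and no fixed points, $\Know$ is the logic
of~\cite{GKL}.

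\subsection{Semantics}

A \emph{chromatic hypergraph}~\cite{GKL} consists of a set of worlds, a set of
views for each agent $a$, and a partial surjection from worlds to the views of
$a$. Agent $a$ is \emph{alive} in the worlds where this map is defined, and each
world has an alive agent. Distinct worlds may have the same views. A
\emph{model} is a finite nonempty chromatic hypergraph, with world atoms
interpreted on worlds and agent atoms interpreted on views.

If all members of $G$ are alive in a world $e$, the tuple of their views is the
\emph{$G$-view} of $e$, and we say that $e$ \emph{contains} it. Formulas of sort
$G$ are evaluated at $G$-views. The empty group has one view, which every world
contains. The modal clauses are:
\[
\begin{array}{lcl}
e\models\E_G\varphi &\text{iff}& e\text{ has a $G$-view, and this view satisfies }\varphi,\\
v\models\Kh_G\Phi &\text{iff}& \text{some world containing $v$ satisfies }\Phi.
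\end{array}
\]
At $v$, the term $\#_G\Phi$ denotes the number of worlds that contain $v$ and
satisfy $\Phi$. The operator $\mu$ is the least fixed point. The inequalities of
$\Prob_k$ are homogeneous, so they speak only of conditional probabilities under
the uniform prior on worlds. A closed world formula is \emph{valid} in a model
if it holds at every world.

\subsection{Tasks and obstructions}

A \emph{chromatic complex} is a finite simplicial complex with a coloring $\chi$
of its vertices by agents that is injective on each simplex. A \emph{chromatic
map} is a color-preserving simplicial map. Simplices are nonempty, but a
\emph{face} of a simplex may be empty.

A \emph{task} $T$ consists of a nonempty chromatic complex $I$ of inputs, a
finite set of output values, and, for each $\sigma\in I$, a set
$\Lambda(\sigma)$ of legal assignments of output values to the vertices of
$\sigma$. For each vertex $u$ of $I$ we have an atom $\mathsf{in}_u$ of agent
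$\chi(u)$. A model is \emph{over $I$} if each view satisfies exactly one input
atom, and the inputs in each world form a simplex $\sigma$ of $I$. Such a world
is a \emph{$\sigma$-world}. The $\sigma$-worlds are defined by
\[
\In_\sigma:=\bigwedge_{u\in\sigma}\E_{\chi(u)}\mathsf{in}_u\ \land
\bigwedge_{a\notin\chi(\sigma)}\neg\E_a\top .
\]
A \emph{decision map} on a model over $I$ assigns an output value to each view,
so that the decisions in each $\sigma$-world form an element of
$\Lambda(\sigma)$.

The \emph{standard chromatic subdivision} $\Ch\,Y$ of a chromatic complex $Y$
has vertices $(y,\rho)$, for $y\in\rho\in Y$, colored like $y$. Each ordered
partition $(B_1,\dots,B_m)$ of a simplex of $Y$ gives a simplex
$\{(y,B_1\cup\dots\cup B_i)\mid 1\le i\le m,\ y\in B_i\}$, and $\Ch\,Y$ consists
of these and their faces. The operation $\Ch$ commutes with unions and
intersections of subcomplexes. We write $\pi$ for the chromatic map
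$(y,\rho)\mapsto y$ and for its iterates. The complex $\Ch^r I$ is a geometric
subdivision of $I$, in which each $\sigma$ is subdivided by $\Ch^r\sigma$, and
its mesh tends to $0$ as $r$ grows~\cite{HS,Kozlov,HKR}.

The \emph{protocol model} $P_r$ has the vertices of $\Ch^rI$ as views, with
inputs given by $\pi$. Its $\sigma$-worlds are the facets of $\Ch^r\sigma$. They
are the $r$-round immediate snapshot executions in which exactly the agents of
$\sigma$ participate. By the asynchronous computability
theorem~\cite{HS,BG,HKR}, a task is wait-free solvable with read-write registers
if and only if some $P_r$ has a decision map.

\begin{definition}\label{def:obstruction}
A closed world formula $\Phi$ \emph{refutes} $T$ if no model over $I$ in which
$\Phi$ is valid has a decision map. It is an \emph{obstruction to $T$ on $P$}
if, moreover, it is valid in $P$ for some valuation of the atoms other than
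input atoms. It is a \emph{uniform obstruction} if it is an obstruction on every
$P_r$.
\end{definition}

A task with a uniform obstruction is clearly unsolvable. Note that decisions are
not part of the language: $\Phi$ is a statement about the protocol alone.

\subsection{Examples}

An \emph{agreement task}, or task with colorless outputs, is given by a finite
simplicial complex $O$ and subcomplexes $\Delta(\sigma)\subseteq O$, with
$\Delta(\rho)\subseteq\Delta(\sigma)$ for $\rho\subseteq\sigma$. An assignment
is in $\Lambda(\sigma)$ if its values span a simplex of $\Delta(\sigma)$. Every
colorless task~\cite{HKR} is of this form.

\begin{example}\label{ex:set}
In \emph{$m$-set agreement}, $n>m$ agents have arbitrary inputs in
$\{0,\dots,m\}$. The simplices of $\Delta(\sigma)$ are the sets of at most $m$
values occurring in $\sigma$.
\end{example}

\begin{example}\label{ex:loop}
In \emph{loop agreement}, three agents have arbitrary inputs in $\{0,1,2\}$. We
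are given a connected complex $O$, vertices $v_0,v_1,v_2$, and simple paths
$p_{ij}$ between them, forming a loop $\lambda$. The complex $\Delta(\sigma)$ is
$v_i$, $p_{ij}$ or $O$, according to whether the set of inputs is $\{i\}$,
$\{i,j\}$ or $\{0,1,2\}$. The task is solvable if and only if $\lambda$ is
contractible, which is undecidable~\cite{GK,HRloop}.
\end{example}

\section{Completeness of the logical method}\label{sec:count}

A \emph{shelling} of a pure complex is an ordering $F_1,\dots,F_N$ of its
facets, together with faces $R_j\subseteq F_j$, such that a face of $F_j$ lies
in no earlier facet exactly when it contains $R_j$. A shelling has an epistemic
reading. Rank the worlds by plausibility. Then each group view has a unique most
plausible world, and $R_j$ is the smallest group view for which that world is
$F_j$. The logic $\Count$ can say this.

Take a world atom $\new_a$ for each agent. For $\sigma\in I$ and
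$G\subseteq\chi(\sigma)$, put
\[
\Theta_{\sigma,G}:=\In_\sigma\land\bigwedge_{a\in\chi(\sigma)\setminus G}\neg\new_a .
\]
Let $\Shell_I$ be the conjunction of the following formulas. Here $\sigma$
ranges over $I$, $G$ over the subsets of $\chi(\sigma)$, and $\rho$ over the
nonempty faces of $\sigma$.
\begin{gather}
\A_G\bigl(\Kh_G\In_\sigma\to(\Kh_G\Theta_{\sigma,G}\land\#_G\Theta_{\sigma,G}\le1)\bigr)
\tag{S1}\\
\E_\varnothing\Kh_\varnothing\In_\sigma\ \land\
(\In_\rho\to\E_{\chi(\rho)}\Kh_{\chi(\rho)}\In_\sigma)\tag{S2}\\
\mu\xi.\bigwedge_{\sigma,G}\bigl((\In_\sigma\land\neg\Theta_{\sigma,G})\to
\A_G\K_G(\Theta_{\sigma,G}\to\xi)\bigr)\tag{S3}
\end{gather}

\begin{theorem}\label{thm:count}
A task with input complex $I$ is not wait-free solvable if and only if
$\Shell_I$ is a uniform obstruction to it.
\end{theorem}

The proof rests on two facts about shellings. The first is proved in the
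appendix.

\begin{lemma}\label{lem:shellable}
For every chromatic simplex $\sigma$ and every $r$, the complex $\Ch^r\sigma$
has a shelling.
\end{lemma}

\begin{lemma}\label{lem:extension}
Let $X$ be a pure chromatic complex with a shelling, whose facets have color set
$S$. Let $Y$ be a chromatic complex with colors in $S$, let $Y_0$ be a
subcomplex, and let $g:Y_0\to X$ be chromatic. Then, for some $m$, there is a
chromatic map $\Ch^mY\to X$ that agrees with $g\pi$ on $\Ch^mY_0$.
\end{lemma}

\begin{proof}
We use induction on the number of facets of $X$. If there is only one, send each
vertex to the vertex of the same color. Otherwise, let $F$ be the last facet,
let $R\ne\varnothing$ be its distinguished face, and let $X'$ be generated by
the earlier facets. The simplices of $X$ outside $X'$ are those containing $R$,
and they are all faces of $F$. Replacing $(Y,Y_0,g)$ by $(\Ch\,Y,\Ch\,Y_0,g\pi)$,
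we may assume that $Y_0$ is \emph{full}: it contains every simplex of $Y$ whose
vertices are in $Y_0$.

Call $\beta\in Y_0$ \emph{bad} if $g(\beta)=R$. Let $Y'$ consist of the
simplices of $Y$ with no bad face, and let $Y''$ be the subcomplex generated by
the other simplices. Let $h:Y''\to F$ be the map given by the colors.

The maps $g$ and $h$ agree on common vertices. Indeed, let $y$ be a vertex of
both $Y_0$ and $Y''$. Then $\beta\cup\{y\}\in Y$ for some bad $\beta$, and this
simplex is in $Y_0$ by fullness. Its image under $g$ contains $R$, so it is a
face of $F$. Hence $g(y)=h(y)$, and $g\cup h$ is a chromatic map on
$Y_0\cup Y''$.

This map sends $(Y_0\cup Y'')\cap Y'$ into $X'$. If $\tau\in Y_0\cap Y'$, then
$g(\tau)$ does not contain $R$, because $\tau$ has no bad face. If
$\tau\in Y''\cap Y'$, then $\tau\cup\beta$ is a simplex for some bad
$\beta\not\subseteq\tau$. So $\tau$ misses a color of $R$, and $h(\tau)$ does
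not contain $R$.

By induction, there is a chromatic map $\Ch^mY'\to X'$ that agrees with
$(g\cup h)\pi$ on the subdivision of $(Y_0\cup Y'')\cap Y'$. Glue it with $h\pi$
on $\Ch^mY''$. The result is defined on $\Ch^mY$ and agrees with $g\pi$ on
$\Ch^mY_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
In a model over $I$, identify a $G$-view with a set of views. For a world $e$,
let $R(e)$ be the set of views in $e$ of the agents $a$ with $e\models\new_a$. A
$\sigma$-world $e$ satisfies $\Theta_{\sigma,G}$ exactly when its $G$-view
contains $R(e)$. For $\sigma$-worlds $e'$ and $e$, write $e'\prec e$ if they
share a face that contains $R(e')$ but not $R(e)$. A world enters the fixed
point (S3) once all its $\prec$-predecessors have entered it. So (S3) is valid
exactly when $\prec$ is acyclic.

First, $\Shell_I$ is valid in $P_r$ for a suitable valuation. Choose a shelling
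of each $\Ch^r\sigma$ by Lemma~\ref{lem:shellable}, and interpret the atoms
$\new_a$ so that $R(e)$ is the distinguished face of $e$. Among the facets $e$
containing a given face, the earliest is the only one for which this face
contains $R(e)$. This gives (S1), and shows that $\prec$ is included in the
shelling order, which gives (S3). Formula (S2) holds since
$\Ch^r\rho\subseteq\Ch^r\sigma$.

It remains to show that $T$ is solvable if some model $H$ of $\Shell_I$ has a
decision map $d$. Let $X_\sigma$ be the complex generated by the
$\sigma$-worlds of $H$. By (S2) it is nonempty, and $X_\rho\subseteq X_\sigma$
for $\rho\subseteq\sigma$. List the $\sigma$-worlds in an order extending
$\prec$. Let $\tau$ be a face of $X_\sigma$. By (S1), exactly one
$\sigma$-world $e$ has $R(e)\subseteq\tau\subseteq e$, and it precedes all the
other $\sigma$-worlds containing $\tau$. So the list is a shelling of
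$X_\sigma$.

We now build a chromatic map $f$ on some $\Ch^mI$ with
$f(\Ch^m\sigma)\subseteq X_\sigma$ for all $\sigma$. Add the simplices of $I$
one at a time, in order of increasing dimension. When $\sigma$ is added, $f$
already sends $\Ch^m(\partial\sigma)$ into $X_\sigma$. Apply
Lemma~\ref{lem:extension} with $Y=\Ch^m\sigma$ and $Y_0=\Ch^m(\partial\sigma)$,
and precompose the earlier part of $f$ with the corresponding iterate of $\pi$.
In the end, $f$ sends each $\sigma$-world of $P_m$ to the views of a
$\sigma$-world of $H$. So $df$ is a decision map on $P_m$.
\end{proof}

Completeness has an unavoidable price.

\begin{corollary}\label{cor:undecidable}
For three agents, it is undecidable whether a formula of $\Count$ is valid in
some finite model.
\end{corollary}

\begin{proof}
With an agent atom for each output value, a formula can state that a model is
over $I$ and that these atoms define a decision map. Its conjunction with
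$\Shell_I$ is valid in some model if and only if the task is solvable. Apply
this to Example~\ref{ex:loop}.
\end{proof}

\section{Probability and homology}\label{sec:prob}

We now ask what remains of Theorem~\ref{thm:count} without exact counting. Let
$T=(I,O,\Delta)$ be an agreement task. We write $C_*$ for oriented chains with
rational coefficients. Chromatic simplices are oriented by the order of the
agents.

\begin{definition}
A \emph{selection} is a family $Z$ of nonempty sets $Z(u)$ of vertices of
$\Delta(u)$, one for each vertex $u$ of $I$, with the following property. For
each $\sigma\in I$, the sets $Z(u)$ with $u\in\sigma$ all meet the same
connected components of $\Delta(\sigma)$. We write $\Delta_Z(\sigma)$ for the
union of these components.

For $k\ge1$, a \emph{$k$-span} is a chain map $c$ from the chains of the
$k$-skeleton of $I$ to $C_*(O)$ such that:
\begin{itemize}
\item each $c(u)$ is a probability distribution, and the supports of these
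distributions form a selection $Z$;
\item $c(\sigma)\in C_*(\Delta_Z(\sigma))$ whenever $\dim\sigma\le k$.
\end{itemize}
\end{definition}

Note that $\Delta_Z(\rho)\subseteq\Delta_Z(\sigma)$ for $\rho\subseteq\sigma$.

\begin{theorem}\label{thm:prob}
For an agreement task and $k\ge1$, the following are equivalent:
\begin{enumerate}
\item there is a uniform obstruction in $\Prob_k$;
\item for infinitely many $r$, there is an obstruction on $P_r$ in $\Prob_k$;
\item there is no $k$-span.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:know}
For an agreement task, the following are equivalent:
\begin{enumerate}
\item there is a uniform obstruction in $\Know$;
\item for infinitely many $r$, there is an obstruction on $P_r$ in $\Know$;
\item there is no selection.
\end{enumerate}
\end{theorem}

In both theorems, (1) trivially implies (2). We prove that (3) implies (1) in
Section~\ref{sec:formulas}, and that (2) implies (3) in
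Sections~\ref{sec:boxes} and~\ref{sec:walls}.

\subsection{Two uniform obstructions}\label{sec:formulas}

Let $\Conn_I$ be the conjunction, over all $u\in\sigma\in I$, of
\begin{gather*}
\E_\varnothing\Kh_\varnothing\In_u,\qquad
\In_u\to\E_{\chi(u)}\Kh_{\chi(u)}\In_\sigma,\\
\In_\sigma\to\mu\xi.\Bigl(\In_u\lor\bigl(\In_\sigma\land
\textstyle\bigvee_{a}\E_a\Kh_a\xi\bigr)\Bigr).
\end{gather*}
The last formula says that each $\sigma$-world is linked to a $u$-world by a
chain of $\sigma$-worlds, in which consecutive worlds share a view. Since
$\Ch^r\sigma$ is connected, $\Conn_I$ is valid in every $P_r$.

\begin{lemma}\label{lem:conn}
Suppose that a model of $\Conn_I$ has a decision map. Let $Z(u)$ be the set of
decisions taken in $u$-worlds. Then $Z$ is a selection, and the decisions in
each $\sigma$-world span a simplex of $\Delta_Z(\sigma)$.
\end{lemma}

\begin{proof}
The sets $Z(u)$ are nonempty by the first formula. Worlds that share a view
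share a decision. So, by the third formula, the decisions in a $\sigma$-world
lie in a component of $\Delta(\sigma)$ that meets $Z(u)$ for every $u\in\sigma$.
By the second formula, each element of $Z(u)$ is a decision in some
$\sigma$-world.
\end{proof}

Thus $\Conn_I$ is a uniform obstruction when there is no selection. This proves
that (3) implies (1) in Theorem~\ref{thm:know}.

Next, take a world atom $\pos$, and abbreviate
$\#_G(\In_\sigma\land\pos)-\#_G(\In_\sigma\land\neg\pos)$ to $b_G(\sigma)$. Let
$\Bal_{I,k}$ be the conjunction of $\Conn_I$ and the following formulas:
\begin{align}
&\In_u\to\pos,\quad \A_\varnothing(\#_\varnothing\In_u=\#_\varnothing\In_{u'})
&&\text{for all vertices }u,u',\tag{B1}\\
&\A_G\bigl(b_G(\sigma)=b_G(\rho)\bigr)
&&\text{for }1\le\dim\sigma\le k,\ \rho=\sigma\setminus\{u\},\ u\in\sigma,\
G=\chi(\rho).\tag{B2}
\end{align}
This is a formula of $\Prob_k$. Informally, (B2) says that a bet on $\pos$ is
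fair for the group $G$, unless $G$ considers it possible that the remaining
agent is dead.

For a world $e$, let $s(e)=1$ if $e\models\pos$, and $s(e)=-1$ otherwise. Let
$z_\sigma=\sum_e s(e)\,e$, where the sum is over $\sigma$-worlds, regarded as
oriented simplices of views. Write $\sigma=(u_0,\dots,u_j)$. Comparing the
coefficients of each group view shows that the instances of (B2) for $\sigma$
are together equivalent to
\begin{equation}\label{eq:chain}
\partial z_\sigma=\sum_{i=0}^j(-1)^iz_{\sigma\setminus\{u_i\}} .
\end{equation}
In $P_r$, let $\pos$ hold at the facets of $\Ch^r\sigma$ whose orientation
agrees with that of $\sigma$. Then $\sigma\mapsto z_\sigma$ is the subdivision
chain map, so~\eqref{eq:chain} holds. There is exactly one $u$-world for each
$u$. Hence $\Bal_{I,k}$ is valid in $P_r$.

Now suppose that a model of $\Bal_{I,k}$ has a decision map $d$. Let $M>0$ be
the common number of $u$-worlds. The map $d$ is simplicial on views, so it
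induces a chain map $d_*$. Put $c(\sigma)=d_*(z_\sigma)/M$ for
$\dim\sigma\le k$. By~\eqref{eq:chain}, $c$ is a chain map. By (B1) and
Lemma~\ref{lem:conn}, it is a $k$-span. This proves that (3) implies (1) in
Theorem~\ref{thm:prob}.

\subsection{Boxes}\label{sec:boxes}

The results of this subsection hold for every task and every model $P$ over $I$.

\begin{definition}
A \emph{$k$-box} on $P$ assigns to each $\sigma$-world $e$ a probability
distribution $\mu_e$ on $\Lambda(\sigma)$. Two worlds containing the same
$G$-view, with $|G|\le k$, must have the same marginal on $G$. A
\emph{possibilistic box} assigns to each $\sigma$-world a nonempty subset of
$\Lambda(\sigma)$. Two worlds containing the same $G$-view, for any $G$, must
have the same projection on $G$.
\end{definition}

\begin{proposition}\label{prop:box}
There is an obstruction on $P$ in $\Prob_k$ if and only if there is no $k$-box
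on $P$. There is an obstruction on $P$ in $\Know$ if and only if there is no
possibilistic box on $P$.
\end{proposition}

\begin{proof}
The $k$-boxes form a rational polytope. So if there is one, there is one whose
probabilities have a common denominator $M$. Define a model $H$ whose worlds are
the triples $(e,o,i)$ with $1\le i\le M\mu_e(o)$. In this world, the view of an
agent $a$ is $(v,o_a)$, where $v$ is its view in $e$. The second coordinate of
the views is a decision map. Pull back any valuation of $P$ along the projection
$H\to P$.

Let $(v,o_G)$ be a $G$-view of $H$, with $|G|\le k$, and let $e$ be a world of
$P$ containing $v$. The number of worlds above $e$ that contain $(v,o_G)$ is $M$
times the marginal probability of $o_G$. This number is positive and independent
of $e$. Hence $\Kh_G$ and the homogeneous inequalities are preserved by the
projection. By induction on formulas, and on approximants for $\mu$, the truth
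set in $H$ of each formula of $\Prob_k$ is the preimage of its truth set in $P$.
So a formula valid in $P$ is valid in $H$, and cannot refute the task. For a
possibilistic box, use one world $(e,o)$ for each $o$ in the set assigned to
$e$. The same number is then positive for every group, which suffices for
$\Know$.

Conversely, name each world $e$ of $P$ by an atom $q_e$. Consider the formula
stating that each world satisfies exactly one $q_e$, that $q_e$ implies
$\In_\sigma$ when $e$ is a $\sigma$-world, and that $\A_G(\#_Gq_e=\#_Gq_{e'})$
whenever $e$ and $e'$ share a $G$-view with $|G|\le k$. It is valid in $P$.
Suppose that it is valid in a model with a decision map. By the case
$G=\varnothing$, all the $q_e$ hold at the same positive number of worlds. Let
$\mu_e$ be the distribution of the decisions over the $q_e$-worlds. Summing the
equality $\#_Gq_e=\#_Gq_{e'}$ over the $G$-views with given decisions shows that
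the $\mu_e$ form a $k$-box. For $\Know$, use
$\A_G(\Kh_Gq_e\leftrightarrow\Kh_Gq_{e'})$ for all $G$, and sets of decisions in
place of distributions.
\end{proof}

\subsection{From chains to boxes}\label{sec:walls}

We return to agreement tasks. It remains to build boxes on $P_r$ for all large
$r$. A \emph{tuple on $\tau$} is a function from $\tau$ to the vertices of $O$.
Linear algebra gives a box with possibly negative probabilities; the proof is in
the appendix.

\begin{lemma}\label{lem:signed}
Let $c$ be a $k$-span with selection $Z$. For each $\sigma\in I$ there is a
signed measure $\alpha_\sigma$ on the tuples on $\sigma$ that span a simplex of
$\Delta_Z(\sigma)$, with the following properties. We have $\alpha_u=c(u)$ for
each vertex $u$. If $\rho\subseteq\sigma$ and $1\le|\rho|\le k$, the marginal of
$\alpha_\sigma$ on $\rho$ is $\alpha_\rho$.
\end{lemma}

The difficulty is to remove the signs. We cut $I$ into regions, one around each
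vertex, and use the signed measures only on the thin walls between regions.
Inside the regions, the agents follow random walks that visit every relevant
simplex of $O$. We then average $N$ copies of this construction, with the walls
in different places. Each execution lies on boundedly many walls, so the other
copies outweigh the negative terms.

\begin{lemma}\label{lem:walls}
Let $Z$ be a selection, and let $c(u)$ be a probability distribution with
support $Z(u)$ for each $u$. There is $\delta>0$ such that the following holds
for every $N\ge1$ and all sufficiently large $r$. There are simplicial maps
$h_1,\dots,h_N:\Ch^rI\to I$, not necessarily chromatic, and a probability
distribution $\nu^i_\tau$ on tuples on $\tau$ for each simplex $\tau$ on which
$h_i$ is constant, such that:
\begin{enumerate}
\item[(a)] if $\tau\in\Ch^r\sigma$, then $h_i(\tau)\subseteq\sigma$, and every
tuple in the support of $\nu^i_\tau$ spans a simplex of $\Delta(\sigma)$;
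\item[(b)] the marginal of $\nu^i_\tau$ on a nonempty face $\tau'$ is
$\nu^i_{\tau'}$;
\item[(c)] if $h_i$ is not constant on $\tau$, but has constant value $u$ on a
nonempty face $\tau'$, then $\nu^i_{\tau'}$ is the law of a constant tuple whose
value has law $c(u)$;
\item[(d)] for each $\tau$ there are at least $N-n^2$ indices $j$ such that
$h_j$ is constant on $\tau$ and $\nu^j_\tau(o)\ge\delta$ for every tuple $o$
that spans a simplex of $\Delta_Z(h_i(\tau))$ for some $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $L$ be the number of vertices of $O$, and put
\[
\varepsilon=\frac1{4n^2N},\qquad \eta=\frac{\varepsilon}{6L+10}.
\]
Write each vertex $x$ of $\Ch^rI$ in barycentric coordinates $(x_u)$, indexed by
the vertices of $I$. Take $r$ so large that vertices of a common simplex differ
by at most $\eta$ in each coordinate.

\emph{The walls.} The \emph{$i$-score} of $u$ at $x$ is
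$x_u+i\varepsilon\chi(u)$. Let $h_i(x)$ be a vertex of largest score. Let
$g_i(x)$ be the largest score minus the second largest, or $+\infty$ if $I$ has
one vertex. The function $g_i$ varies by at most $2\eta$ on a simplex. Put
\[
B(x)=\{u\mid x_u\ge 1/(2n)\}.
\]
This is a simplex of $I$, contained in $\sigma$ whenever $x\in\Ch^r\sigma$. Some
coordinate of $x$ is at least $1/n$, while $i\varepsilon\chi(u)$ and
$\varepsilon$ are both at most $1/(4n)$. So every vertex whose score is within
$\varepsilon$ of the largest lies in $B(x)$. We record three consequences, for a
simplex $\tau$ and a vertex $x\in\tau$.
\begin{enumerate}
\item[(i)] We have $h_i(\tau)\subseteq B(x)$. Indeed, for $y\in\tau$, the score
of $h_i(y)$ at $x$ is within $2\eta$ of the largest. In particular $h_i$ is
simplicial.
\item[(ii)] If $h_i$ is not constant on $\tau$, then $g_i(x)\le2\eta$. Apply the
same estimate to some $y$ with $h_i(y)\ne h_i(x)$.
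\item[(iii)] At most $n^2$ indices $i$ have $g_i(x)<\varepsilon/2$. For such an
index, the two best vertices $u,v$ lie in $B(x)$, so they have different colors,
and $|x_u-x_v+i\varepsilon(\chi(u)-\chi(v))|<\varepsilon/2$. For a given pair
$u,v$, this holds for at most one $i$.
\end{enumerate}

\emph{The walks.} Let $\sigma\in I$, let $t$ be a simplex of $\Delta(\sigma)$,
and let $w$ be a vertex in the same component. Fix a walk
$w=\gamma(0),\gamma(1),\dots,\gamma(L)\in t$ in $\Delta(\sigma)$, with
repetitions allowed. Define the \emph{level} of a vertex $x$ by
\[
\ell_{i,\sigma}(x)=\min\left(L+1,\ \left\lfloor
\frac{\min\bigl(g_i(x),\ \min_{v\in\sigma}x_v\bigr)}{3\eta}\right\rfloor\right).
\]
Levels vary by at most $1$ on a simplex.

Suppose that $h_i$ has constant value $u$ on $\tau$. Draw $w$ according to
$c(u)$. Then draw uniformly a pair $(\sigma,t)$ such that $u\in\sigma\in I$ and
$t$ is a simplex in the component of $w$ in $\Delta(\sigma)$. A vertex
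$x\in\tau$ of level $\ell_{i,\sigma}(x)=\ell\le L$ outputs $\gamma(\ell)$. Each
vertex of level $L+1$ outputs an independent uniform vertex of $t$. Let
$\nu^i_\tau$ be the law of the resulting tuple.

\emph{Verification.} Property (b) holds by construction. In the situation of
(c), all levels on $\tau$ are $0$ by (ii), so every vertex of $\tau'$ outputs
$w$.

For (a), let $\tau\in\Ch^r\sigma_0$. Then $h_i(\tau)\subseteq\sigma_0$ by (i).
If all levels on $\tau$ are $0$, the only output is
$w\in\Delta(u)\subseteq\Delta(\sigma_0)$. Otherwise, some $x\in\tau$ has $x_v>0$
for all $v\in\sigma$, so $\sigma\subseteq\sigma_0$. Since levels differ by at
most $1$, the outputs lie in $t$ or in one step of the walk. In both cases they
span a simplex of $\Delta(\sigma)\subseteq\Delta(\sigma_0)$.

For (d), fix $x\in\tau$ and put $B=B(x)$. By (iii), at least $N-n^2$ indices $j$
have $g_j(x)\ge\varepsilon/2$. Take such a $j$. By (ii) and (i), $h_j$ is
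constant on $\tau$, with a value $u\in B$. At every vertex of $\tau$, the
numerator in the definition of $\ell_{j,B}$ is at least
$\varepsilon/2-2\eta=3\eta(L+1)$. So all these levels are $L+1$. Let $o$ span a
simplex $t$ of $\Delta_Z(h_i(\tau))\subseteq\Delta_Z(B)$. The component of $t$
in $\Delta(B)$ contains some $w\in Z(u)$. If we draw $w$ and then $(B,t)$, the
output is $o$ with probability at least $L^{-n}$. We can therefore take
\[
\delta=\frac{c_{\min}}{|I|\,|O|\,L^{n}},
\]
where $c_{\min}$ is the least nonzero probability in the $c(u)$, and $|I|$,
$|O|$ are the numbers of simplices. This does not depend on $N$ or $r$.
\end{proof}

\begin{proof}[Proof that (2) implies (3) in Theorem~\ref{thm:prob}]
Suppose that $c$ is a $k$-span. Take $\alpha$ from Lemma~\ref{lem:signed}, and
let $D$ bound all the $|\alpha_\sigma(o)|$. Apply Lemma~\ref{lem:walls} with
$N\ge n^2(1+D/\delta)$ and $r$ large. When $h_i$ is not constant on $\tau$,
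define $\nu^i_\tau$ to be the image of $\alpha_{h_i(\tau)}$ under the injection
$o\mapsto o\circ h_i|_\tau$.

Now $\nu^i_\tau$ is defined for all $\tau$ and has total mass $1$. Its marginal
on a nonempty face $\tau'$ with at most $k$ vertices is $\nu^i_{\tau'}$. If
$h_i$ is constant on $\tau$, this is (b). Otherwise, since $|h_i(\tau')|\le k$,
the marginal is the image of $\alpha_{h_i(\tau')}$. This is $\nu^i_{\tau'}$ by
definition if $h_i$ is not constant on $\tau'$, and by (c) if it is. By (a), the
measure $\nu^i_\tau$ is supported on $\Lambda(\sigma)$ when $\tau$ is a
$\sigma$-world.

Put $\mu_\tau=\frac1N\sum_i\nu^i_\tau$. If some term $\nu^i_\tau(o)$ is
negative, then $o$ spans a simplex of $\Delta_Z(h_i(\tau))$. By (d),
\[
N\mu_\tau(o)\ \ge\ (N-n^2)\,\delta-n^2D\ \ge\ 0 .
\]
So $\mu$ is a $k$-box on $P_r$. By Proposition~\ref{prop:box}, there is no
obstruction on $P_r$ in $\Prob_k$, for any large $r$.
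\end{proof}

\begin{proof}[Proof that (2) implies (3) in Theorem~\ref{thm:know}]
Suppose that $Z$ is a selection. Apply Lemma~\ref{lem:walls} with $c(u)$ uniform
on $Z(u)$, with $N>n^2$, and with $r$ large. Let $S_\tau$ be the union of the
supports of the $\nu^i_\tau$, over the indices $i$ for which $h_i$ is constant
on $\tau$. This set is nonempty by (d), and consists of legal tuples by (a).

Let $\tau'$ be a nonempty face of $\tau$. By (b), the projection of $S_\tau$ is
included in $S_{\tau'}$. Conversely, let $o$ be in the support of
$\nu^i_{\tau'}$. If $h_i$ is constant on $\tau$, then $o$ extends to an element
of $S_\tau$ by (b). Otherwise, by (c), $o$ is constant with a value $w\in Z(u)$
for some $u\in h_i(\tau)$. By (d), the constant tuple $w$ on $\tau$ is in
$S_\tau$. So the sets $S_\tau$ form a possibilistic box on $P_r$, and
Proposition~\ref{prop:box} applies.
\end{proof}

\subsection{Consequences}

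In contrast with Corollary~\ref{cor:undecidable}, the probabilistic method is
effective. The proof is in the appendix.

\begin{proposition}\label{prop:ptime}
Given $k$ and an agreement task, with all simplices listed explicitly, one can
decide in polynomial time whether there is a uniform obstruction in $\Prob_k$.
\end{proposition}

The hierarchy of group sizes is strict, and set agreement measures it.

\begin{corollary}\label{cor:set}
The $m$-set agreement task has a uniform obstruction in $\Prob_k$ if and only if
$k\ge m$. It has one in $\Know$ if and only if $m=1$.
\end{corollary}

\begin{proof}
The only candidate for $Z(u)$ is the input value of $u$. This gives a selection
exactly when every $\Delta(\sigma)$ is connected, that is, when $m\ge2$. If
$1\le k<m$, the simplicial map sending an input vertex to its value induces a
$k$-span. Suppose that $k\ge m$ and that $c$ is a $k$-span. Take an $m$-simplex
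$\sigma$ with distinct values, and identify its faces with their sets of values.
For a proper face $\rho$, the complex $\Delta(\rho)$ is the simplex $\rho$, so
$c(\rho)=\rho$ by induction on dimension. Hence
$\partial c(\sigma)=\partial\sigma\ne0$. But $\Delta(\sigma)$ has no
$m$-simplex, a contradiction.
\end{proof}

\begin{corollary}\label{cor:loop}
A loop agreement task has no uniform obstruction in $\Know$ or $\Prob_1$. For
$k\ge2$, it has one in $\Prob_k$ if and only if $\lambda$ is nonzero in
$H_1(O;\Q)$. It has one in $\Count$ if and only if $\lambda$ is not
contractible.
\end{corollary}

\begin{proof}
All the $\Delta(\sigma)$ are connected. A span must send a vertex with input $i$
to $v_i$, an edge with equal inputs to $0$, and an edge with inputs $i\ne j$ to
the oriented path $p_{ij}$. This defines a $1$-span. It extends to the triangles
exactly when $\lambda$ is a rational boundary. Apply
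Theorems~\ref{thm:count}, \ref{thm:prob} and~\ref{thm:know}.
\end{proof}

For instance, agreement on the noncontractible loop of the projective plane is
unsolvable, but no probabilistic formula is a uniform obstruction to it.

\section{Links to related work}\label{sec:links}

\subsection{Positive obstructions}

The obstructions of~\cite{GLR,YN,Hoshino} are positive formulas $\Psi$ about
inputs, which are valid in the model of all legal input-output pairs but fail
somewhere in the protocol model. A decision map gives a morphism into the former
model, and morphisms reflect positive formulas. So $\Psi$ is valid in every
model with a decision map, and $\E_\varnothing\Kh_\varnothing\neg\Psi$ is an
obstruction in the sense of Definition~\ref{def:obstruction}.

Theorem~\ref{thm:know} thus explains the known failures on set agreement. If
every $\Delta(\sigma)$ is nonempty and connected, there is no such $\Psi$ for
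large $r$, and adding negation, fixed points and auxiliary atoms changes
nothing. This is consistent with~\cite{Nishimura}, where part of the argument
concerns the protocol complex itself and takes place outside the logic.

\subsection{Sperner's lemma}

For particular tasks, $\Count$ has obstructions much simpler than $\Shell_I$.
Consider the following statement. There is exactly one $u$-world for each $u$,
and, for $\rho=\sigma\setminus\{u\}$ nonempty with $u\in\sigma$, each
$\chi(\rho)$-view lies in either zero or two worlds satisfying
$\In_\sigma\lor\In_\rho$. This is the pseudomanifold property used by Attiya and
Rajsbaum~\cite{AR}, and it is valid in every $P_r$. It needs no auxiliary atom
and no fixed point. It gives equation~\eqref{eq:chain} modulo $2$, so the
argument of Corollary~\ref{cor:set} shows that it refutes $m$-set agreement.
Likewise, it refutes agreement on the projective plane.

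\subsection{Contextuality}

It is observed in~\cite{GKL} that a hypergraph can describe contextuality. Boxes
give this observation a role in impossibility proofs. An $n$-box on $P$ is a
no-signalling empirical model in the sense of Abramsky and
Brandenburger~\cite{AB}, with views as measurements and worlds as contexts. A
decision map is a global assignment of outcomes. By Proposition~\ref{prop:box},
probabilistic epistemic logic proves exactly those impossibility results on $P$
that persist when the agents have access to arbitrary no-signalling
correlations.

\section{Conclusion}

The power of the logical method depends on how agents count worlds. With the
statement ``at most one'', a single formula per input complex accounts for every
wait-free impossibility. On agreement tasks, probabilities give exactly rational
homology, with group size corresponding to dimension, and knowledge alone gives
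connectivity.

Three questions remain. We do not know whether Theorem~\ref{thm:count} holds
without the auxiliary atoms, or without the fixed point. For tasks with colored
outputs, Proposition~\ref{prop:box} describes the probabilistic obstructions for
each number of rounds, but we have not shown that they can be made uniform.
Finally, counting modulo an integer detects some torsion, and its exact power is
still to be determined.

\begin{thebibliography}{99}\small
\bibitem{AB} S.~Abramsky and A.~Brandenburger. The sheaf-theoretic structure of
non-locality and contextuality. \emph{New J. Phys.} 13, 2011.
\bibitem{AR} H.~Attiya and S.~Rajsbaum. The combinatorial structure of wait-free
solvable tasks. \emph{SIAM J. Comput.} 31(4), 2002.
\bibitem{BG} E.~Borowsky and E.~Gafni. A simple algorithmically reasoned
characterization of wait-free computations. \emph{PODC}, 1997.
\bibitem{BD} S.~Butti and V.~Dalmau. Fractional homomorphism, Weisfeiler--Leman
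invariance, and the Sherali--Adams hierarchy for the constraint satisfaction
problem. \emph{MFCS}, 2021.
\bibitem{DGLLR} H.~van Ditmarsch, \'E.~Goubault, M.~Lazi\'c, J.~Ledent and
S.~Rajsbaum. A dynamic epistemic logic analysis of equality negation and other
epistemic covering tasks. \emph{J. Log. Algebr. Methods Program.} 121, 2021.
\bibitem{DT} A.~Dold and R.~Thom. Quasifaserungen und unendliche symmetrische
Produkte. \emph{Ann. of Math.} 67, 1958.
\bibitem{FH} R.~Fagin and J.~Y.~Halpern. Reasoning about knowledge and
probability. \emph{J. ACM} 41(2), 1994.
\bibitem{Fine} K.~Fine. In so many possible worlds. \emph{Notre Dame J. Formal
Logic} 13(4), 1972.
\bibitem{GK} E.~Gafni and E.~Koutsoupias. Three-processor tasks are undecidable.
\emph{SIAM J. Comput.} 28(3), 1999.
\bibitem{GJ} P.~Goerss and J.~Jardine. \emph{Simplicial Homotopy Theory}.
Birkh\"auser, 1999.
\bibitem{GKL} \'E.~Goubault, R.~Kniazev and J.~Ledent. A many-sorted epistemic
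logic for chromatic hypergraphs. arXiv:2308.00477, 2023.
\bibitem{GLR} \'E.~Goubault, J.~Ledent and S.~Rajsbaum. A simplicial complex
model for dynamic epistemic logic to study distributed task computability.
\emph{Inf. Comput.} 278, 2021.
\bibitem{Havlicek} J.~Havlicek. Computable obstructions to wait-free
computability. \emph{Distrib. Comput.} 13(2), 2000.
\bibitem{HKR} M.~Herlihy, D.~Kozlov and S.~Rajsbaum. \emph{Distributed Computing
Through Combinatorial Topology}. Morgan Kaufmann, 2013.
\bibitem{HRloop} M.~Herlihy and S.~Rajsbaum. The decidability of distributed
decision tasks. \emph{STOC}, 1997.
\bibitem{HRspans} M.~Herlihy and S.~Rajsbaum. Algebraic spans. \emph{Math.
Struct. Comput. Sci.} 10(4), 2000.
\bibitem{HRshell} M.~Herlihy and S.~Rajsbaum. Concurrent computing and shellable
complexes. \emph{DISC}, 2010.
\bibitem{HS} M.~Herlihy and N.~Shavit. The topological structure of asynchronous
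computability. \emph{J. ACM} 46(6), 1999.
\bibitem{Hoshino} S.~Hoshino. Determining existence of logical obstructions to
the distributed task solvability. arXiv:2203.05153, 2022.
\bibitem{IKN} I.~Izmestiev, S.~Klee and I.~Novik. Simplicial moves on balanced
complexes. \emph{Adv. Math.} 320, 2017.
\bibitem{KLR} S.~Knight, D.~Lehnherr and S.~Rajsbaum. An epistemic analysis of
random coordinated attack. arXiv:2606.17860, 2026.
\bibitem{Kozlov} D.~Kozlov. Chromatic subdivision of a simplicial complex.
\emph{Homology Homotopy Appl.} 14(2), 2012.
\bibitem{Nishimura} S.~Nishimura. Proving unsolvability of set agreement task
with epistemic $\mu$-calculus. arXiv:2205.06452, 2022.
\bibitem{PB} J.~S.~Provan and L.~J.~Billera. Decompositions of simplicial
complexes related to diameters of convex polyhedra. \emph{Math. Oper. Res.}
5(4), 1980.
\bibitem{YN} K.~Yagi and S.~Nishimura. Logical obstruction to set agreement
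tasks for superset-closed adversaries. arXiv:2011.13630, 2020.
\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:shellable}}

\begin{proof}
A simplex is vertex decomposable, stellar subdivisions preserve vertex
decomposability, and vertex decomposable complexes are
shellable~\cite[Section~2]{PB}. So it suffices to obtain $\Ch\,Y$ from $Y$ by
stellar subdivisions. Similar decompositions appear in~\cite{Kozlov,IKN}.

For a simplex $\rho$, write $y'$ for $(y,\rho)$. Let $D(\rho)$ be the complex
with facets $(\rho\setminus B)\cup\{y'\mid y\in B\}$, for nonempty
$B\subseteq\rho$. Go through the simplices $\rho$ of $Y$ in order of decreasing
dimension, and replace the star $\rho*\mathrm{lk}(\rho)$ in the current complex
by $D(\rho)*\mathrm{lk}(\rho)$. Each step chooses the last block $B$ of an
ordered partition of $\rho$, so the result is $\Ch\,Y$.

Let $\rho=\{y_0,\dots,y_d\}$. The stellar subdivision of $\rho$ with apex $y_0'$
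gives $y_0'*\partial\rho$. Now subdivide the edges $y_iy_i'$, for
$i=0,\dots,d-1$ in turn, with new vertex $y_{i+1}'$. We claim that this gives
$D(\rho)$. This is clear for $d=0$. Otherwise, put $\rho_1=\rho\setminus\{y_0\}$.
The complex $y_0'*\partial\rho$ is the union of $y_0'*\rho_1$ and the join of
the edge $y_0y_0'$ with $\partial\rho_1$. Subdividing this edge turns the second
part into $S*y_1'*\partial\rho_1$, where $S$ consists of the two isolated
vertices $y_0$ and $y_0'$. By induction, the remaining steps turn it into
$S*D(\rho_1)$. Finally, $(y_0'*\rho_1)\cup(S*D(\rho_1))=D(\rho)$. All the
subdivided edges are interior to $\rho$, so these steps are stellar subdivisions
of the whole complex.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:signed}}

\begin{proof}
For each $\sigma\in I$, we first define a chain map
$c_\sigma:C_*(\sigma)\to C_*(\Delta_Z(\sigma))$ that agrees with $c$ in degrees
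below $k$. If $\dim\sigma\le k$, take the restriction of $c$. Otherwise, choose
a linear projection $p$ of $C_k(\sigma)$ whose kernel is the space of cycles.
Let $c_\sigma$ be $c$ in degrees below $k$, $cp$ in degree $k$, and $0$ above.
This is a chain map, since $\partial p=\partial$ and $p\partial=0$.

For a subcomplex $X\subseteq O$, let $V_j(X)$ be the space of rational signed
measures on the $(j+1)$-tuples spanning a simplex of $X$. These spaces form a
simplicial vector space $V(X)$, whose face maps take marginals. Let $NV(X)$ be
its normalized chain complex, that is, its quotient by the degenerate elements.
Fix a linear order on the vertices of $O$. Sending each simplex to its
increasing tuple defines a chain map $\iota:C_*(X)\to NV(X)$, which commutes
with inclusions of subcomplexes.

By the Dold--Kan correspondence~\cite[Section~III.2]{GJ}, for an ordered
$j$-simplex $\sigma$, the chain maps $C_*(\sigma)\to NV(X)$ are in bijection
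with the elements of $V_j(X)$. This bijection is natural in $X$, and restriction
to a face of $\sigma$ corresponds to the face map of $V(X)$. Let $\alpha_\sigma$
correspond to $\iota c_\sigma$, with $X=\Delta_Z(\sigma)$. Then $\alpha_u=c(u)$.
If $\rho\subseteq\sigma$ has at most $k$ vertices, then $c_\sigma$ restricts to
$c_\rho$. So the marginal of $\alpha_\sigma$ on $\rho$ is $\alpha_\rho$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:ptime}}

\begin{proof}
By Theorem~\ref{thm:prob}, we must decide whether a $k$-span exists. We maintain
sets $W(u)$, initially consisting of all the vertices of $\Delta(u)$. Consider
the linear program asking for a chain map $c$ on the $k$-skeleton with two
properties. Each $c(u)$ is a probability distribution on $W(u)$. Each
$c(\sigma)$ is supported in those components of $\Delta(\sigma)$ that meet
$W(u)$ for all $u\in\sigma$. If the program is infeasible, answer no. Otherwise,
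remove from each $W(u)$ the vertices that have probability $0$ in all solutions,
and repeat. If nothing is removed, answer yes. This solves polynomially many
linear programs of polynomial size.

Every $k$-span remains a solution at each stage, so a negative answer is
correct. If the answer is positive, averaging gives a rational solution $c$ in
which each $c(u)$ has support exactly $W(u)$. For distinct $u,v\in\sigma$, the
chain $c(u)-c(v)$ is a boundary in $\Delta(\sigma)$. So $c(u)$ and $c(v)$ give
the same mass to each component of $\Delta(\sigma)$. Hence $W$ is a selection,
and $c$ is a $k$-span.
\end{proof}

\end{document}
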